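# Goodness-of-fit tests based on arbitrarily many trigonometric moments: the exact error of the chi-square approximation with estimated parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Desgagné and Ouimet [arXiv:2507.18591] proved a $\chi_2^2$ null limit for the first pair of trigonometric moments of fitted probability integral transforms, normalized by its covariance matrix. We study the same statistic with $K$ pairs and maximum likelihood estimates, where $K$ may depend arbitrarily on the sample size $n$. For every smooth regular family and $K\to\infty$, the $\chi^2_{2K}$ approximation is valid if and only if $K=o(n^2)$. Under a condition on the tails of the score, its Kolmogorov error is $O(\sqrt K/n)$ uniformly in $K\ge1$. When $K\to\infty$ and $K=o(n^2)$, the error is then asymptotic to $\sqrt K/(4\sqrt{2\pi}\,n)$, whatever the family. We verify the condition for the normal family and for ten of the eleven families of Desgagné and Ouimet, apart from isolated shape values.

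**Keywords:** Edgeworth expansion, Fourier basis, goodness-of-fit, increasing dimension, nuisance parameter, smooth test.

## 1 Introduction

A test of a parametric model is most useful when it detects every departure from the model and its critical values come from a standard table. The smooth tests of Neyman [14] pursue both aims through empirical orthogonal-series coefficients of the transformed observations. A fixed number of coefficients gives a chi-square limit, but misses alternatives that leave those coefficients unchanged. It is therefore important to know how many coefficients can be used, and at what cost in accuracy.

Langholz and Kronmal [12] developed such tests with the Fourier basis and estimated parameters. Desgagné and Ouimet [7] normalized the first cosine and sine moments by their full covariance matrix, and proved that the resulting statistic $T_n$ converges to $\chi_2^2$. Their simulations show a very accurate approximation. They give no error bound, and they list higher-order moments as a direction for further research.

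With a fixed number of coefficients, the statistic is a score statistic [19], and errors of order $1/n$ are known from Chandra and Ghosh [5]. Less is known when the number grows. Inglot, Kallenberg and Ledwina [11] let a selection rule choose the dimension, and under the null hypothesis it settles on the smallest one. The closest result known to us is that of Peng and Schick [15, Example 2]. They justify chi-square critical values for an empirical likelihood statistic with $m$ cosine moments and an efficient estimator when $m^3\ln n=o(n)$.

Without estimated parameters, general results on quadratic forms cover $K=o(n)$ harmonics [16], with the error bound $C\{n^{-1/8}+(K/n)^{1/6}\}$ of Fang and Koike [9, Corollary 3.1]. In that setting, convergence for $K=o(n^2)$ can be deduced from de Jong [6]. The order $n^2$ is also the threshold for Pearson's statistic with equiprobable cells [17].

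Estimation creates two obstacles. It shifts the phase of the $k$th harmonic by about $k/\sqrt n$, so the usual linearization fails beyond $k\approx\sqrt n$. In addition, the covariance matrix to be inverted becomes singular as $K\to\infty$. We overcome both and obtain the following results.

1. For every smooth regular family, $K=o(n^2)$ is necessary and sufficient for the chi-square approximation with a diverging number of harmonics.
2. Under a tail condition, the error is at most $C\sqrt K/n$, with one constant for all $n$ and $K$. For $K=1$, this gives the limit in [7] with its rate.
3. We find the leading term of the error. It depends neither on the family nor on the number of estimated parameters.
4. We verify the tail condition for most of the families in [7], with any subset of the parameters known.

Section 2 states the general results, Section 3 treats particular families, and Section 4 concludes. All proofs are in the Supplementary material.

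## 2 Tests based on several trigonometric moments

Let $X_1,\dots,X_n$ be i.i.d. The null hypothesis $\mathcal H_0$ is that their distribution function is $F(\cdot\mid\theta_0)$, for an unknown $\theta_0$ in an open set $\Theta\subset\mathbb R^p$. Write $f$ for the density, $s=\partial_\theta\ln f$ for the score, and $I(\theta)$ for the Fisher information. For $K\ge1$, put

$$\tau(u)=\sqrt2\,[\cos2\pi u,\ \sin2\pi u,\ \dots,\ \cos2\pi Ku,\ \sin2\pi Ku]^\top,$$

$$Z(\theta)=\frac1{\sqrt n}\sum_{j=1}^n\tau\{F(X_j\mid\theta)\},\qquad G(\theta)=\mathsf E_\theta\big[\tau\{F(X\mid\theta)\}\,s(X,\theta)^\top\big].$$

With $\Sigma=\mathrm{Id}_{2K}-GI^{-1}G^\top$, the test statistic is

$$T_{n,K}=Z(\hat\theta_n)^\top\,\Sigma(\hat\theta_n)^+\,Z(\hat\theta_n),$$

where $+$ denotes the Moore–Penrose inverse. Thus $T_{n,1}$ is the maximum likelihood (ML) version of $T_n$ in [7]. We study

$$\delta_{n,K}=\sup_x\big|\mathsf P_{\theta_0}(T_{n,K}\le x)-\mathsf P(\chi^2_{2K}\le x)\big|.$$

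Condition (A) consists of the following requirements, for some closed ball $\mathcal N$ centered at $\theta_0$.

- **(A1)** The support is a fixed open interval $\mathcal X$, the density is positive and infinitely differentiable on $\mathcal X\times\mathcal N$, and $I(\theta_0)$ is positive definite.
- **(A2)** For every multi-index $\alpha\ne0$ and every $q\ge1$, $\ \sup_{\theta\in\mathcal N}\mathsf E_\theta\sup_{\theta'\in\mathcal N}|\partial_\theta^\alpha\ln f(X\mid\theta')|^q<\infty$.
- **(A3)** For every neighborhood of $\theta_0$, with probability $1-O(1/n)$, $\hat\theta_n$ lies in that neighborhood and solves the likelihood equation.

**Proposition 1.** *Under (A), there is a constant $C$ such that, for all $n$ and $K$,*

$$\delta_{n,K}\le C\Big(\frac{\sqrt K}{n}+K^{-1/4}\Big).$$

*Moreover, $\liminf_n\inf_{K\ge an^2}\delta_{n,K}>0$ for every $a>0$. Hence, when $K_n\to\infty$, we have $\delta_{n,K_n}\to0$ if and only if $K_n=o(n^2)$.*

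**Remark 1.** Section S4 shows that, with probability $1-O(n^{-R})$ for every $R$, the likelihood equation has a unique root near $\theta_0$, and that this root is a strict local maximum. The ML estimator therefore satisfies (A3) whenever the log-likelihood is concave in some parametrization. This covers the normal, exponential, gamma, Weibull, logistic, beta and inverse-Gaussian families. Any other consistent root adds a term $o(1)$, independent of $K$, to the bounds, so the threshold is unchanged.

**Remark 2.** Proposition 1 does not require $\Sigma$ to be invertible. For the Cauchy location–scale family, the two scores are multiples of $\sin2\pi F$ and $\cos2\pi F$. In that case $\Sigma=0$ when $K=1$, and there is no $\chi^2_2$ limit. A bound that is useful for every $K$ thus needs a further condition.

Let $g(u)=s\{F^{-1}(u\mid\theta),\theta\}$, extended with period one. Small positive values of $u$ correspond to the lower tail, and small negative values to the upper tail. Condition (B) asks for an integer $r\ge1$, exponents $\beta_j(\theta)\in[0,r-1]$ and constants $b_j(\theta)$, $1\le j\le p$, such that the following hold for every $\eta>0$, uniformly in $\theta\in\mathcal N$.

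- **(B1)** For $0\le l\le r$ and $0<|u|\le1/2$, $\ |\partial_u^l\{g_j(u)-b_j\}|\le C_\eta|u|^{\beta_j-l-\eta}$.
- **(B2)** For some $c_\eta>0$, all sufficiently small $h>0$, all $a\in\mathbb R^p$ and all polynomials $P$ of degree less than $r$,
$$\int_{-1}^1\{a^\top g(hv)-P(v)\}^2\,\mathrm dv\ \ge\ c_\eta h^\eta\sum_ja_j^2h^{2\beta_j}.$$

In most examples $r=1$ and $\beta_j=0$. Then (B2) says that the covariance matrix of the score, given that the observation lies in one of the two tails of probability $h$, degenerates more slowly than any power of $h$.

**Proposition 2.** *Under (A) and (B), $\Sigma(\theta)$ is invertible for all $K$ and all $\theta$ near $\theta_0$. There are constants $C,c>0$ such that, for all $n$, $K$ and $x$,*

$$\Big|\mathsf P_{\theta_0}\big(T_{n,K}\le2K+2x\sqrt K\big)-\mathsf P\big(\chi^2_{2K}\le2K+2x\sqrt K\big)-\frac{\sqrt K}{4n}(1-x^2)\phi(x)\Big|\le C\,\frac{\sqrt K}{n}\Big\{K^{-c}+\Big(\frac K{n^2}\Big)^{c}\Big\},$$

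*where $\phi$ is the standard normal density. In particular, $\delta_{n,K}\le C\sqrt K/n$ for all $n$ and $K$, and*

$$\delta_{n,K}\sim\frac{\sqrt K}{4\sqrt{2\pi}\,n}\qquad\text{when }K\to\infty\text{ and }K=o(n^2).$$

**Remark 3.** Together, the two propositions show that $\delta_{n,K}$ has exact order $\min(1,\sqrt K/n)$ for all large $n$ and $K$. When $K\to\infty$ and $K=o(n^2)$, the test of nominal level $\alpha$ has size

$$\alpha+\frac{\sqrt K}{4n}\big\{(z_\alpha^2-1)\phi(z_\alpha)+o(1)\big\},$$

where $z_\alpha$ is the upper normal quantile. At the 5% level, the leading term of the excess is about $0.044\sqrt K/n$.

**Remark 4.** The usual consistency argument for smooth tests applies. Suppose that the true law is outside the model, $F$ is continuous in $\theta$, $\hat\theta_n\to\theta_*\in\Theta$ in probability, and $\Sigma(\hat\theta_n)$ is invertible. Then $F(X\mid\theta_*)$ is not uniform, so one of its trigonometric moments is nonzero. If $K_n\to\infty$, it follows that $T_{n,K_n}\ge|Z(\hat\theta_n)|^2\ge cn$ with probability tending to one. The test is therefore consistent when also $K_n=o(n)$. A slowly growing $K_n$ gives consistency with a size error arbitrarily close to order $1/n$.

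## 3 The conditions for specific distributions

We use the parametrizations in Table 1 of [7].

**Proposition 3.** *Conditions (A1), (A2) and (B) hold for the following families, with any subset of the parameters treated as known:*

- *the normal, half exponential power (half-EPD), generalized gamma, Gompertz, inverse-Gaussian, logistic, Lomax, beta and Kumaraswamy families, at every parameter value;*
- *the skew normal family with shape $\lambda_0\ne0$;*
- *Student's family with $\lambda_0$ degrees of freedom, when $1/\lambda_0$ is not an integer.*

This includes the exponential, gamma, Weibull, Rayleigh and Nakagami distributions. It also includes their images, and those of the listed families, under fixed smooth monotone transformations, such as the log-normal, Gumbel and Fréchet distributions.

Table 1 records the features of the scores used in the proof. In its first five rows, each score is a constant plus a linear combination of the listed functions of $y$. In its last three rows,

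$$g(u)=a_\pm\ln|u|+c_\pm+O(|u|^c)\qquad\text{as }u\to0^\pm.$$

| Family | Form of the score |
|---|---|
| Normal | $y,\ y^2$, with $y=(x-\mu)/\sigma$ |
| Half-EPD | $y,\ y\ln y$, with $y=(x/\sigma)^\lambda/\lambda$ |
| Generalized gamma | $\ln y,\ y,\ y\ln y$, with $y=(x/\beta)^\rho$ |
| Gompertz | $\ln y,\ y,\ y\ln y$, with $y=\rho e^{\beta x}$ |
| Inverse-Gaussian | $y,\ 1/y$, with $y=x$ |
| Logistic | $a_\pm=(0,-1/\sigma)$, $\ c_+-c_-=(-2/\sigma,0)$ |
| Lomax | $a_+=0$, $\ a_-=(1/\alpha,0)$, $\ c_+-c_-=(0,-(\alpha+1)/\sigma)$ |
| Beta, Kumaraswamy | $a_+=(1/\alpha,0)$, $\ a_-=(0,1/\beta)$ |

*Table 1. Structure of the scores. The skew normal and Student families are treated in Section S7.*

## 4 Summary and outlook

For smooth regular families, the statistic of Desgagné and Ouimet can be used with a diverging number $K$ of harmonics exactly when $K=o(n^2)$. Under (B), the chi-square error is $O(\sqrt K/n)$, and estimation does not affect its leading term as $K\to\infty$.

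Two settings of [7] are not covered here. One is estimation by moments, since our argument uses the likelihood equation. The other is the exponential power family with a general shape, including the Laplace distribution, whose density is not smooth at its center. The corresponding error rates remain open.

# Supplementary material

The proof conditions on the value of the estimator, which avoids linearizing the statistic. It uses a formula for the density of an estimator of the kind given by Skovgaard [18], a Gaussian perturbation of the likelihood equation as in Barber and Janson [1], and Bartlett's inversion [2] for conditional characteristic functions. Symmetrization and splitting into blocks follow Bentkus and Götze [3]. Deriving a differential equation for the characteristic function is the method of Tikhomirov [20], and the cancellation of odd terms goes back to Esseen [8].

## S1 Preliminary lemmas

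Put $m=2K$ and $\varepsilon=\sqrt m/n$. We may take $n$ large and shrink $\mathcal N$. Constants $c,C>0$ may depend on the model, the estimator and fixed auxiliary exponents, but not on $n$, $K$ or $\theta\in\mathcal N$. A quantity is *negligible* if it is $O(n^{-R})$ for every $R$.

By (A2), expectations can be differentiated in $\theta$. Hence $I$, $G$ and $F(x\mid\cdot)$ are smooth. The $\theta$-derivatives of $F$ are bounded uniformly in $x$, and those of $G$ grow at most polynomially in $K$.

For at most $n$ centered i.i.d. variables and $q\ge2$, Rosenthal's inequality gives

$$\Big\|n^{-1/2}\sum\pm b_j\Big\|_q\le C\big(\|b_1\|_2+n^{1/q-1/2}\|b_1\|_q\big).$$

For random vectors, the Marcinkiewicz–Zygmund inequality bounds the same norm by $C\|b_1\|_q$, in any dimension.

For a given $\theta$, write $U_j=F(X_j\mid\theta)$, $\nu(b)=n^{-1/2}\sum_jb(U_j)$ and $S(\theta)=\nu(g)$. The part of $g$ with frequencies above $K$ is $\tilde g=g-G^\top\tau$. Set

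$$\Delta=\int\tilde g\tilde g^\top=I-G^\top G,\qquad\psi=(\Delta^+)^{1/2}\tilde g,\qquad\ell=I^{-1/2}g,\qquad W(\theta)=|\nu(\psi)|^2.$$

**Lemma 1.** *The function $W$ is lower semicontinuous in $\theta$. If $S(\theta)=0$, then $Z^\top\Sigma^+Z=|Z|^2+W$ at $\theta$.*

*Proof.* By continuity, $\tilde g(u)$ lies in the range of $\Delta$ for all $u\in(0,1)$. So $W=\sup_a\{2a^\top\nu(\tilde g)-a^\top\Delta a\}$, a supremum of continuous functions of $\theta$.

For the identity, reparametrize linearly so that $I=\mathrm{Id}$. Take a singular value decomposition $G=\sum\gamma_ja_jb_j^\top$ with $0<\gamma_j\le1$. If $S=0$, then $\nu(\tilde g)=-G^\top Z$. When $\gamma_j=1$, we have $b_j^\top\tilde g\equiv0$, and so $a_j^\top Z=0$. Therefore

$$Z^\top\Sigma^+Z-|Z|^2=\sum_{\gamma_j<1}\frac{\gamma_j^2(a_j^\top Z)^2}{1-\gamma_j^2}=W.\qquad\square$$

**Lemma 2.** *Under (B), $\Delta\succeq cK^{-2r}\mathrm{Id}$, so $\Sigma$ is invertible. Also, $\|\psi\|_q\le CK^{1/2-1/q+\eta}$ for all $q\ge2$ and $\eta>0$.*

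*Proof.* Let $\eta$ be small. To bound the $k$th Fourier coefficient of $g_j$, split $g_j-b_j$ with a smooth cutoff at distance of order $1/|k|$ from the origin. Bound the inner part directly, and integrate the outer part by parts $r$ times. By (B1), the coefficient is $O(|k|^{-1-\beta_j+\eta})$. The Hausdorff–Young inequality and direct summation give

$$\|\tilde g_j\|_q\le CK^{-\beta_j-1/q+\eta},\qquad\|(g_j-\tilde g_j)^{(r)}\|_\infty\le CK^{r-\beta_j+\eta}.\tag{1}$$

Take $h=K^{-1-3\eta}$ and write $|a|_h^2=\sum a_j^2h^{2\beta_j}$. Since $r-\beta_j\ge1$, Taylor's formula shows that, on $[-h,h]$, the function $a^\top(g-\tilde g)$ is within $C|a|_hhK^{1+\eta}=C|a|_hK^{-2\eta}$ of a polynomial of degree less than $r$. By (B2),

$$h^{-1/2}\|a^\top\tilde g\|_2\ge(ch^{\eta/2}-CK^{-2\eta})|a|_h.$$

Thus $\|a^\top\tilde g\|_2\ge cK^{-1/2-3r\eta}|a|_{1/K}$ for large $K$. This extends to every $K$, because the left side decreases with $K$. The bound on $\Delta$ follows.

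Each component of $\psi$ has the form $a^\top\tilde g$ and unit $L^2$ norm. Comparing with (1) proves the last claim, since $\eta$ is arbitrary. $\square$

Let $\phi_\zeta$ be the density of $N(0,\zeta^2\mathrm{Id}_p)$.

**Lemma 3.** *We have $|\int e^{iv^\top g}|\le1-c\min(1,|v|^2)$. There is an event $\Omega_0$, not depending on $\theta$, whose complement has negligible $\mathsf P_\theta$-probability and such that, for all centered $b\in L^2$ and all $\zeta>0$,*

$$\mathsf E_\theta\big[\mathbf 1_{\Omega_0}\{1+\nu(b)^2\}\phi_\zeta(S(\theta))\big]\le C(1+\|b\|_2^2).$$

*Proof.* The vectors $\partial_xs(x,\theta_0)$ span $\mathbb R^p$, because $I(\theta_0)$ is nonsingular. Hence there is a ball $O\subset\mathcal X^p$ on which $(x_j)\mapsto\sum_{j\le p}s(x_j,\theta)$ is a diffeomorphism, uniformly for $\theta\in\mathcal N$.

Write the law of this sum as $\mu_1+\mu_2$, where $\mu_1$ is the contribution of $O$. The density of $\mu_1$ is bounded, and it is bounded below on a ball of fixed radius. Consequently,

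$$|\hat\mu_1(v)|+|\hat\mu_2(v)|\le1-c\min(1,|v|^2).$$

This proves the first claim.

From each half of the sample, form $k\asymp n$ disjoint groups of $p$ observations. Let $\Omega_0$ be the event that at least two groups in each half fall in $O$. For one half, the law of the sum over its groups, restricted to the corresponding event, has a Fourier transform bounded by

$$\min\{1,k^2|\hat\mu_1(v)|^2\}\,\{1-c\min(1,|v|^2)\}^{k-2}.$$

Since $\|\hat\mu_1\|_2\le C$, its integral is $O(n^{-p/2})$. After division by $\sqrt n$, this restricted sum therefore has a bounded density.

Finally, bound $\nu(b)^2$ by twice the sum of the squared contributions of the two halves. In each term, integrate $\phi_\zeta(S)$ over the other half. $\square$

## S2 Decay of the joint characteristic function

In Sections S2 and S3, $\theta$ is fixed and expectations are under $\mathsf P_\theta$, so the $U_j$ are i.i.d. uniform. Let $D(u)=2\sum_{k\le K}\cos2\pi ku$. We use two centered orthonormal systems $Y(u)\in\mathbb R^m$.

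- In the *plain case*, $Y=\tau$, so $Y(u)^\top Y(v)=D(u-v)$. We assume $K\le n^9$.
- In the *efficient case*, we assume (B) and $m\le n^2$. Here $Y$ is an orthonormal basis of the orthogonal complement of the components of $g$, within the span of the components of $\tau$ and $g$. Thus
$$Y(u)^\top Y(v)=D(u-v)+\psi(u)^\top\psi(v)-\ell(u)^\top\ell(v).\tag{2}$$

Put $Y_j=Y(U_j)$, $\kappa_{jk}=Y_j^\top Y_k/\sqrt m$ for $j\ne k$, and $\rho_j=(|Y_j|^2-m)/\sqrt m$. In the plain case, $\rho_j=0$. We have $\|D\|_q\le m^{1-1/q}$ for $q\ge2$, and $\int D^3=3K(K-1)$. With Lemma 2, this gives

$$\begin{gathered}\|Y_1\|_q\le C\sqrt m,\qquad\|\kappa_{12}\|_2=1,\qquad\|\kappa_{12}\|_q\le Cm^{1/2-1/q},\\ \|\rho_1\|_1\le Cm^{-1/2},\qquad\|\rho_1\|_{5/2}\le Cm^{1/6},\qquad\mathsf E\kappa_{12}^3=\tfrac34\sqrt m\,\{1+O(m^{-1/4})\}.\end{gathered}\tag{3}$$

A *configuration* is a set $\mathcal I\subset\{1,\dots,n\}$ with $|\mathcal I|\ge n-2$, together with signs $\sigma_k=\pm1$. With sums over $\mathcal I$, define

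$$z=n^{-1/2}\sum\sigma_kY_k,\qquad S=n^{-1/2}\sum\sigma_kg(U_k),$$

$$V=\frac{|z|^2-m|\mathcal I|/n}{\sqrt m}=\frac1n\sum\rho_k+\frac1n\sum_{j\ne k}\sigma_j\sigma_k\kappa_{jk},\qquad\mathcal F=e^{itV+iw^\top S}.$$

By (3), $\|V\|_2\le C$. The *full* configuration has all $n$ indices and positive signs. Adding an index $j\notin\mathcal I$ with sign $\sigma$ multiplies $\mathcal F$ by $e^{i\sigma A_j+iB_j}$, where

$$\xi_j=\frac{z^\top Y_j}{\sqrt m},\qquad A_j=\frac{2t\xi_j+w^\top g(U_j)}{\sqrt n},\qquad B_j=\frac{t\rho_j}n.$$

Fix a constant $d\ge2$, to be chosen in Section S4. We work in the region

$$|t|\le\max(1,\varepsilon^{-2}),\qquad|w|\le n^{d+1},$$

and put $\Lambda=1+|t|+|w|$. The notation $x=\mathcal O(b)$ means that, for every $R$, there are $C$ and $m_0$ such that $|x|\le Cb\Lambda^{-R}$ in this region whenever $m\ge m_0$. Powers of $\Lambda$ are absorbed by this notation. Taking weighted geometric means shows that

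$$x=\mathcal O(1)\ \text{ and }\ |x|\le Cb\Lambda^C\quad\Longrightarrow\quad x=\mathcal O(b^{1-\eta})\ \text{ for every }\eta\in(0,1).\tag{4}$$

**Lemma 4.** *Let $\mathcal F^*$ be $\mathcal F$, or $\mathcal Fe^{isA_j}$ with $j\notin\mathcal I$ and $|s|\le1$. Suppose that $H$ is a sum of functions, each involving at most six of the variables $U_k$, $k\in\mathcal I$, and any of the other variables. Then $\mathsf E(H\mathcal F^*)=\mathcal O(\|H\|_q)$ for each fixed $q>1$.*

*Proof.* **Step 1: removal of $H$.** Let $\mathsf E_J$ denote integration over the variables with indices in $J$. Partition $\mathcal I$ into seven blocks $J$ of nearly equal size. Then $\prod_J(1-\mathsf E_J)H=0$. So $H$ is a signed sum of 127 conditional expectations of itself, each free of at least one block.

By Hölder's inequality and $|\mathcal F^*|=1$, it suffices to prove

$$\mathsf E|\mathsf E_J\mathcal F^*|=\mathcal O(1)\qquad\text{when }|J|\ge cn.\tag{5}$$

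Shrinking $J$ can only increase the left side. We may therefore assume that the signs are constant on $J$.

**Step 2: decay in $w$.** Suppose that $v=\min(|w|,\sqrt n)\ge1$, and fix $L$. Choose disjoint sets $J_1,\dots,J_{2L}\subset J$ of common size $a\asymp n/v$. Let $z_l$ and $S_l$ be their contributions to $z$ and $S$. Let $z_0$ be the rest of $z$, plus $sY_j/\sqrt n$ if $\mathcal F^*$ contains $A_j$.

Up to a factor of modulus one that does not involve these sets,

$$\mathcal F^*=\prod_{l\ge1}e^{iw^\top S_l}\prod_{0\le k<l\le2L}(1+\gamma_{kl}).$$

Here $1+\gamma_{kl}=\exp(2itz_k^\top z_l/\sqrt m)$, with the additional factor $\exp\{it(|z_l|^2-ma/n)/\sqrt m\}$ when $k=0$. Put $\gamma_{lk}=\gamma_{kl}$. For $l\ge1$, (3) gives

$$\mathsf E_{J_l}|\gamma_{kl}|\le C|t|\sqrt{a/n}\,(1+|z_k|/\sqrt m),$$

and all moments of $|z_k|/\sqrt m$ are bounded.

Expand the second product as a sum over graphs on $\{0,\dots,2L\}$. If a vertex $l\ge1$ is isolated, integration over $J_l$ bounds the term by $Ce^{-cv}$, by Lemma 3. Otherwise the graph contains vertex-disjoint stars, each with at least one edge, that cover $1,\dots,2L$. These stars have at least $L-1$ leaves other than $0$. Keep the edges to $L-1$ such leaves, bound the other $|\gamma_{kl}|$ by 2, and integrate over the leaves first. We obtain

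$$\mathsf E|\mathsf E_J\mathcal F^*|\le Ce^{-cv}+C(t^2/v)^{(L-1)/2}.\tag{6}$$

**Step 3: decay in $t$ for the kernel $D$.** Let $1\le|t|\le\varepsilon^{-2}$ and $b=2t/(n\sqrt m)$. Take disjoint sets $J_1,J_2\subset J$ of size $N\asymp n$. We claim that

$$\mathcal B:=\sup_{f_1,f_2}\Big|\mathsf E\,f_1f_2\exp\Big\{ib\sum_{j\in J_1,\,k\in J_2}D(U_j-U_k)\Big\}\Big|\le C|t|^{-R}\qquad\text{for }m\ge m_0(R),\tag{7}$$

where $|f_l|\le1$ and $f_l$ depends only on the variables in $J_l$.

For a real trigonometric polynomial $Q$ of mean zero and degree at most $K$, put $\chi(Q)=\int e^{iQ}$. Then

$$1-|\chi(Q)|^2=\int|e^{iQ}-\chi(Q)|^2\ge c\min(\|Q\|_2^2,1/K).\tag{8}$$

If $M=\|Q\|_\infty\le1$, this follows from $1-\cos x\ge x^2/4$ on $[-2,2]$. If $M>1$, Bernstein's inequality gives $|Q'|\le2\pi KM$, and the range of $Q$ has length at least $M$. The integral in (8) is then at least $(2\pi KM)^{-1}\int_{\mathrm{range}\,Q}|e^{iy}-\chi|^2\,\mathrm dy\ge c/K$.

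Let the $U_j'$ be independent copies, and put $y=\sum_{J_1}\{\tau(U_j)-\tau(U_j')\}$. The Cauchy–Schwarz inequality and (8) give

$$\mathcal B^2\le\mathsf E|\chi(by^\top\tau)|^N\le\mathsf Ee^{-\beta|y|^2}+e^{-cn/K},\qquad\beta=cNb^2.$$

For a standard normal vector $\Gamma\in\mathbb R^m$, we have $\mathsf Ee^{-\beta|y|^2}=\mathsf E|\chi(\sqrt{2\beta}\,\Gamma^\top\tau)|^{2N}$. A second use of (8) yields

$$\mathcal B^2\le(1+ct^2/m)^{-m/2}+2e^{-cn/K}.$$

This proves (7) when $n/K\ge|t|^{1/4}$.

For the remaining range, write $U_j=U_j^0+\iota_j/2$, where $U_j^0\in[0,1/2)$ and $\iota_j$ is an independent fair bit. Inspect the first $N_0=\min(N,\lfloor K/32\rfloor)$ indices of $J_1$ in order. Accept an index if its $U_j^0$ is at distance at least $4/K$, modulo $1/2$, from all earlier ones. Each conditional probability of acceptance is at least $1/2$.

Condition on all the $U_j^0$ in $J_1$ and on the bits that were not accepted. Apply the Cauchy–Schwarz inequality, resampling only the accepted bits. This gives

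$$\mathcal B^2\le\mathsf E|\chi(Q)|^N,\qquad Q(u)=b\sum_{l=1}^{2\mu}c_lD(u-x_l).$$

Here $\mu$ is the number of bits that changed, and it stochastically dominates a binomial$(N_0,1/4)$ variable. The coefficients $c_l=\pm1$ sum to zero, and the points $x_l$ are $4/K$-separated on the circle.

Montgomery and Vaughan [13, Theorem 1] proved that, for $\delta$-separated points and complex $a_l$,

$$\Big|\sum_{k\ne l}a_k\bar a_l\csc\pi(x_k-x_l)\Big|\le\delta^{-1}\sum|a_l|^2.$$

Summing a geometric series, we deduce that $\sum_{K/2<k\le K}|\sum_lc_le^{2\pi ikx_l}|^2\ge(K/2-K/4)\,2\mu$. Hence $\|Q'\|_2^2\ge cb^2K^3\mu$.

Next, replace $D$ in the definition of $Q$ by the de la Vallée Poussin kernel. That kernel has Fourier coefficients equal to one for $|k|\le K$, and is bounded by $CK/(1+K^2u^2)$ for $|u|\le1/2$. The resulting function has supremum at most $C|b|K$ and $L^1$ norm at most $C|b|\mu$. Its $K$th Fourier partial sum is $Q$. By M. Riesz's theorem,

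$$\|Q\|_q^q\le C|b|^qK^{q-1}\mu,\qquad q=2,4.$$

Apply $\|\varphi'\|_2^2\le\|\varphi\|_2\|\varphi''\|_2$ to $\varphi=e^{iQ}-\chi(Q)$. Bernstein's inequality gives $\|\varphi''\|_2^2\le CK^4(\|Q\|_2^2+\|Q\|_4^4)$, so

$$1-|\chi(Q)|^2\ge c\mu\min(b^2K,1/K).$$

Averaging over $\mu$, we get

$$\mathcal B^2\le\exp\big\{-c\min(n,K)\min(1,t^2/n,n/K)\big\}.$$

If $n/K<|t|^{1/4}$, the absolute value of the exponent is at least $c|t|^{-1/4}\min(n,t^2,n^2/K)\ge c|t|^{1/4}$, because $|t|\le n^2/m$. This completes the proof of (7).

**Step 4: the finite-rank terms in (2).** Freeze the variables outside $J_1\cup J_2$. In the plain case, $\mathcal F^*$ then has the form appearing in (7). In the efficient case there is an extra factor $e^{iy_1^\top y_2}$, where

$$y_1=\frac{2t}{m^{1/4}\sqrt n}\sum_{J_1}(\psi,\ell)(U_j),\qquad y_2=\frac1{m^{1/4}\sqrt n}\sum_{J_2}(\psi,-\ell)(U_k).$$

Since $m\le n^2$, Lemma 2 and Rosenthal's inequality bound all moments of $y_1/t$ and $y_2$. Both $|y_1|$ and $|y_2|$ are therefore at most $t^2$, except with probability $C|t|^{-R}$.

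Cover this region by $O(|t|^{8p})$ products of unit cubes. On a product with centers $o_1,o_2$, the function $y_1^\top y_2$ equals $(y_1-o_1)^\top(y_2-o_2)$ plus a function of $y_1$ plus a function of $y_2$. Expanding the exponential writes $e^{iy_1^\top y_2}$ there as a series of products $f_1f_2$, with $|f_l|\le1$ and coefficients of total modulus at most $e^{2p}$. Since $R$ is arbitrary in (7), in both cases

$$\mathsf E|\mathsf E_J\mathcal F^*|\le C(1+|t|)^{-R}.\tag{9}$$

Use (9) if $1+|t|\ge v^{1/4}$, and (6) otherwise. As $|w|\le\max(1,v)^{2d+2}$, this proves (5). $\square$

## S3 Expansion of the joint characteristic function

For a configuration, define

$$\lambda(t)=\frac1n\sum_{j\ne k}\mathsf E\big[\sigma_j\sigma_k\kappa_{jk}\big(e^{2it\sigma_j\sigma_k\kappa_{jk}/n}-1\big)\big].$$

By (3), $|\lambda(t)|\le2|t|$ and $\lambda(t)=2it+O(\Lambda^2\varepsilon)$. For the full configuration,

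$$\lambda(t)=2it-2t^2\,\mathsf E\kappa_{12}^3/n+O\{\Lambda^3(n^{-1}+\varepsilon^2)\}.\tag{10}$$

**Lemma 5.** *For every configuration,*

$$|\mathsf E(V\mathcal F)-\lambda(t)\,\mathsf E\mathcal F|\le C\Lambda^2\min(m,n)^{-1/2}.\tag{11}$$

*If $m\le n^2$, then also*

$$\mathsf E\mathcal F=e^{-t^2-w^\top Iw/2}+\mathcal O(m^{-1/8}+\varepsilon^{1/2}).\tag{12}$$

*Proof.* The terms $\rho_k$ in $V$ contribute $O(m^{-1/2})$ to $\mathsf E(V\mathcal F)$. For a pair $j\ne k$, write

$$\mathcal F=\mathcal F''\varphi_j\varphi_k\,e^{2it\sigma_j\sigma_k\kappa_{jk}/n}.$$

Here $\mathcal F''$ omits both indices, and $\varphi_j=e^{i\sigma_jA_j+iB_j}$ is computed from the remaining ones. We have

$$\mathsf E|\varphi_j-1|^2\le2\mathsf EA_j^2+4\mathsf E|B_j|\le C\Lambda^2/n.$$

Given the remaining variables, Bessel's inequality yields $|\mathsf E_j(Y_j\varphi_j)|^2\le\mathsf E_j|\varphi_j-1|^2$. Thus

$$|\mathsf E(\kappa_{jk}\varphi_j\varphi_k\mathcal F'')|\le C\Lambda^2/(n\sqrt m).$$

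In the other term, $\mathsf E[\kappa_{jk}(e^{2it\sigma_j\sigma_k\kappa_{jk}/n}-1)\varphi_j\varphi_k\mathcal F'']$, replace $\varphi_j\varphi_k$ by 1. Since $\mathsf E_k\kappa_{jk}^2=|Y_j|^2/m$, this costs $O(\Lambda^2n^{-3/2})$. Finally, $\mathsf E|\mathcal F-\mathcal F''|\le C\Lambda n^{-1/2}$. Summing over the pairs and dividing by $n$ proves (11).

If $m\le n^2$, it follows that $\partial_t\mathsf E\mathcal F=-2t\,\mathsf E\mathcal F+O\{\Lambda^2(m^{-1/4}+\varepsilon)\}$. The initial value is $\mathsf Ee^{iw^\top S}=e^{-w^\top Iw/2}+O(\Lambda^3n^{-1/2})$. Integrating, and then using Lemma 4 and (4), gives (12). $\square$

Let $a$ be a centered function with $\|a\|_q\le C_q$ for all $q$. For the full configuration, set

$$\mathcal D=V-2it(1+V/\sqrt m),\qquad\mathcal E(t,w)=\mathsf E\big[\mathcal D\{1+n^{-1/2}\nu(a)\}\mathcal F\big].$$

**Lemma 6.** *In both cases, $\mathcal E(t,w)=\mathcal O\{\varepsilon+\min(m,n)^{-2/5}\}$. In the efficient case,*

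$$\tfrac12\{\mathcal E(t,w)+\mathcal E(t,-w)\}=-\tfrac32\varepsilon t^2e^{-t^2-w^\top Iw/2}+\mathcal O\{\varepsilon(m^{-c}+\varepsilon^c)\}.\tag{13}$$

Since $\mathcal E$ is affine in $a$, multiplying $a$ by $M\ge1$ multiplies these error bounds by at most $CM$.

*Proof.* Lemma 4, (11) and (4) give

$$\mathcal E=\{\lambda(t)-2it\}\,\mathsf E\mathcal F+\mathcal O\{\min(m,n)^{-0.499}\}.$$

This proves the first claim. If $m\ge n^{1.01}$, then $n^{-0.499}\le\varepsilon m^{-0.002}$, so (13) follows from (3), (10) and (12).

Suppose from now on that $m<n^{1.01}$. Rosenthal's inequality, applied conditionally on $U_j$, gives

$$\|\xi_j\|_q\le Cm^{1/200},\qquad\|A_j\|_q\le C\Lambda m^{1/200}n^{-1/2}$$

for every $q$. Also, $\|B_j\|_{5/2}\le C\Lambda m^{1/6}/n$. We write Taylor remainders as

$$R_l(A)=\frac{(iA)^l}{(l-1)!}\int_0^1(1-s)^{l-1}e^{isA}\,\mathrm ds.$$

Every remainder below is bounded by Lemma 4 and Hölder's inequality, with functions of $B_j$ included in $H$. At most six factors $m^{1/200}$ occur in any term, and $1/3+6/200<2/5$.

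**Step 1: removal of one observation.** Let $z$ and $\mathcal F'$ refer to the indices $2,\dots,n$, and drop the subscript 1 from $\xi,A,B$. By exchangeability,

$$\mathsf E(V\mathcal F)=\mathsf E\big[(\rho_1+\sqrt n\,\xi)\,e^{i(A+B)}\mathcal F'\big].$$

In the terms with $\rho_1$ and with $\sqrt n\,\xi$, respectively, use

$$\begin{aligned}e^{i(A+B)}&=1+iA+\big\{R_2(A)+e^{iA}(e^{iB}-1)\big\},\\ e^{i(A+B)}&=1+iA-A^2/2+iB+\big\{R_3(A)+iBR_1(A)+e^{iA}(e^{iB}-1-iB)\big\}.\end{aligned}$$

The terms in braces contribute $\mathcal O(m^{2/5}/n)$. We have $\mathsf E_1\rho_1=\mathsf E_1\xi=0$. Since $Y$ is orthogonal to $g$, we also have $\sqrt n\,\mathsf E_1(\xi A)=2t|z|^2/m$.

Next,

$$1+\frac V{\sqrt m}=\frac{|z|^2}m+\frac{2\xi}{\sqrt{nm}}+\frac{|Y_1|^2}{nm}.$$

The first expansion, together with $\mathsf E_1A=\mathsf E_1\xi=0$, shows that

$$\mathsf E[(1+V/\sqrt m)\mathcal F]=\mathsf E(|z|^2\mathcal F')/m+\mathcal O(m^{2/5}/n).$$

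Altogether,

$$\mathcal E=n^{-1/2}\,\mathsf E[P(\xi)\mathcal F']+n^{-1/2}\,\mathsf E[\nu(a)\mathcal D\mathcal F]+\mathcal O(m^{2/5}/n),\tag{14}$$

where

$$P(x)=i\rho_1\{3tx+w^\top g(U_1)\}-\tfrac12x\{2tx+w^\top g(U_1)\}^2.$$

**Step 2: reversal of signs.** Consider either weight in (14): $\mathcal H=P(\xi)$ on the indices $2,\dots,n$, or $\mathcal H=\nu(a)\mathcal D$ on all indices. Insert signs $\sigma_k$ in all normalized sums, including $\nu(a)$.

Under $(\sigma,w)\mapsto(-\sigma,-w)$, the weight changes sign and the exponential is unchanged. So the even part in $w$ of the expectation is half the difference between its values with all signs positive and all signs negative. Changing one sign at a time writes this even part as

$$\tfrac12\sum_j\mathsf E\{\Psi_j(1)-\Psi_j(-1)\},\qquad\Psi_j(s)=\mathcal H_j(s)\,e^{isA_j+iB_j}\mathcal F_j.$$

Here $\mathcal F_j$ belongs to a configuration that omits $j$. The weight $\mathcal H_j(s)$ is obtained by replacing $\sigma_j$ by $s$, with $V$ written as $V_j+2s\xi_j/\sqrt n+\rho_j/n$. Taylor's formula gives

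$$\Psi_j(1)-\Psi_j(-1)=2\Psi_j'(0)+\tfrac12\int_{-1}^1(1-|s|)^2\Psi_j'''(s)\,\mathrm ds.\tag{15}$$

If $\rho_j$ is replaced by zero, then $\Psi_j'(0)$ is linear in $(Y_j,g(U_j),a(U_j))$ and has mean zero. Restoring $\rho_j$ costs $\mathcal O(m^{2/5}n^{-3/2})$. The largest terms contain $\rho_1\rho_j$, whose $L^{5/2}$ norm is at most $Cm^{1/3}$ by independence.

For $\mathcal H=\nu(a)\mathcal D$, each derivative supplies a factor $n^{-1/2}$, and $V_j$ occurs at most once. Hence $\mathsf E\Psi_j'''(s)=\mathcal O(m^{2/5}n^{-3/2})$.

For $\mathcal H=P(\xi)$, we have $\mathcal H_j(s)=P(x+sy)$, where $y=\kappa_{1j}/\sqrt n$ and $\|x+sy\|_q\le Cm^{1/200}$. Thus

$$\Psi_j'''(s)=\sum_{l=0}^3\binom3lP^{(l)}(x+sy)\,y^l(iA_j)^{3-l}e^{isA_j+iB_j}\mathcal F_j.$$

The terms with $l\le2$ have expectation $\mathcal O(m^{2/5}n^{-3/2})$. Indeed, $\|y\|_2=n^{-1/2}$, $\|y\|_3^2\le Cm^{1/3}/n$, and $P''$ does not involve $\rho_1$.

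For $l=3$, we have $P'''=-12t^2$. Replacing $e^{isA_j+iB_j}$ by 1 costs the same order, because $\|y\|_4^3\le Cm^{3/4}n^{-3/2}$, $\|y\|_6^3\le Cmn^{-3/2}$ and $m<n^{1.01}$. Since $y$ is independent of $\mathcal F_j$,

$$\mathsf E\Psi_j'''(s)=-12t^2n^{-3/2}\,\mathsf E\kappa_{12}^3\ \mathsf E\mathcal F_j+\mathcal O(m^{2/5}n^{-3/2}).$$

By (14) and (15), the even part of $\mathcal E$ is

$$-\frac{2t^2\,\mathsf E\kappa_{12}^3}{n^2}\sum_{j=2}^n\mathsf E\mathcal F_j+\mathcal O(m^{2/5}/n).$$

Now (3) and (12) give (13). $\square$

## S4 Conditioning on the estimator

Let $V(\theta)=\{|\nu(Y)|^2-m\}/\sqrt m$, computed at $\theta$. In the efficient case, Lemma 1 gives $T_{n,K}=m+\sqrt m\,V(\hat\theta_n)$ whenever $S(\hat\theta_n)=0$. Write $\theta_h=\theta_0+h/\sqrt n$. All integrals in $h$ are over $|h|\le n^{1/10}$.

Let $\hat I(\theta)=-n^{-1}\sum_j\partial_\theta s(X_j,\theta)$. Let $\Omega$ be the event that $\hat I\succeq c\,\mathrm{Id}$ throughout $\mathcal N$ and that the sample means of the envelopes in (A2), up to order five, are at most $C$. For suitable constants and a small enough $\mathcal N$, the complement of $\Omega$ is negligible under every $\mathsf P_\theta$, $\theta\in\mathcal N$.

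On $\Omega$, the log-likelihood is strongly concave in $h$. So $h\mapsto S(\theta_h)$ is injective, with Jacobian matrix $-\hat I(\theta_h)$ and a Lipschitz inverse. On $\Omega'=\Omega\cap\{|S(\theta_0)|\le n^{1/20}\}$, its image contains the unit ball. The complement of $\Omega'$ is negligible under $\mathsf P_{\theta_0}$. By (A3), $\hat\theta_n$ equals the unique root $\tilde\theta_n$ with probability $1-O(1/n)$.

Let $\Gamma\sim N(0,\mathrm{Id}_p)$ be independent of the data. Let $\Omega^*$ be the event that $\Omega$ occurs, $|\zeta\Gamma|\le1/n$, and $S(\theta_h)=\zeta\Gamma$ has a solution $\theta^*=\theta_h$ in our range of $h$. A change of variables in $\Gamma$, followed by a change of measure, gives

$$\mathsf E_{\theta_0}[\varphi(\theta^*)\mathbf 1_{\Omega^*}]=\int\mathsf E_{\theta_h}\big[\varphi(\theta_h)\,\mathbf 1_{\Omega\cap\{|S(\theta_h)|\le1/n\}}\,L_h\,\phi_\zeta(S(\theta_h))\big]\,\mathrm dh\tag{16}$$

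for every nonnegative function $\varphi$ of the data and $\theta$. Here

$$L_h=\det\hat I(\theta_h)\prod_j\frac{f(X_j\mid\theta_0)}{f(X_j\mid\theta_h)}.$$

By concavity, $L_h\le Ce^{-c|h|^2}$ on the event on the right of (16).

**Lemma 7.** *Under (A), $\mathsf P_{\theta_0}\{W(\hat\theta_n)>x\}\le C/x+C/n$ for all $K$ and $x>0$.*

*Proof.* Take $\varphi=\mathbf 1_{\Omega_0}W$ in (16). Since $\|\psi\|_2^2\le p$, Lemma 3 bounds the right side by $C$, for every $\zeta$. As $\zeta\downarrow0$, $\theta^*\to\tilde\theta_n$ on $\Omega'$. Lower semicontinuity and Fatou's lemma give $\mathsf E_{\theta_0}[W(\tilde\theta_n)\mathbf 1_{\Omega_0\cap\Omega'}]\le C$. Apply Markov's inequality. $\square$

In both the plain and the efficient case, $V(\theta)$ is Lipschitz on $\Omega$ with constant $n^C$. Indeed, it is a polynomial expression in $Z,S,G,I^{-1}$ and, in the efficient case, $\Delta^{-1}$, which Lemma 2 controls. Now take $\zeta=n^{-d}$, with $d\ge2$ so large that

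$$\mathsf P_{\theta_0}\big(\Omega^*\cap\{|V(\theta^*)-V(\hat\theta_n)|\le1/n\}\big)=1-O(1/n).\tag{17}$$

Outside $\Omega^*$, set $\theta^*=\theta_0$.

**Lemma 8.** *The law of $V(\theta^*)$ is within $C/n$, in total variation, of the signed measure*

$$M(E)=\int\omega(h)\,\mathsf E_{\theta_h}\big[\mathbf 1_{\{V\in E\}}\{1+n^{-1/2}\nu(a_h)\}\phi_\zeta(S)\big]\,\mathrm dh.$$

*The functions $a_h$ are centered, $\|a_h\|_q\le C_q(1+|h|^2)$, $0<\omega(h)\le Ce^{-c|h|^2}$, and*

$$(2\pi)^{-p/2}\int\omega(h)\det\{I(\theta_h)+\zeta^2\mathrm{Id}\}^{-1/2}\,\mathrm dh=1+O(n^{-1/2}).\tag{18}$$

*Proof.* Work under $\mathsf P_{\theta_h}$. Let $\Xi$ collect the centered sums of the second and third derivatives of $\ln f$ at $\theta_h$, divided by $\sqrt n$. In particular, write $\hat I=I+n^{-1/2}\Xi_2$. Let $\mu_3$ be the expected third derivative, and define

$$\omega(h)=\det I\,\exp\Big\{-\frac{h^\top Ih}2-\frac{\mu_3[h,h,h]}{6\sqrt n}\Big\},\qquad\nu(a_h)=\operatorname{tr}(I^{-1}\Xi_2)-\tfrac12h^\top\Xi_2h.$$

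On $\Omega\cap\{|S|\le1/n,\ |\Xi|\le n^{1/10}\}$, Taylor's formula at $\theta_h$ gives

$$L_h=\omega(h)\Big[1+n^{-1/2}\nu(a_h)+O\big\{(1+|h|^4)(1+|\Xi|^2)/n\big\}\Big].$$

We have $\phi_\zeta\le n^{dp}$, and $\phi_\zeta(S)$ is negligible when $|S|>1/n$. So the restriction to this event, or to $\Omega_0$, can be inserted in (16) and removed after the expansion at negligible cost. By Lemma 3, the remainder contributes $O(1/n)$. Finally, (18) follows from $I(\theta_h)=I(\theta_0)+O(|h|/\sqrt n)$. $\square$

Define the differential operator

$$\mathcal L\varphi(t)=-i(1-2it/\sqrt m)\varphi'(t)-2it\varphi(t).$$

Fourier inversion of $\phi_\zeta$ shows that $\hat M(t)=\int e^{itx}M(\mathrm dx)$ satisfies

$$\mathcal L\hat M(t)=(2\pi)^{-p}\iint\omega(h)\,e^{-\zeta^2|w|^2/2}\,\mathcal E(t,w)\,\mathrm dw\,\mathrm dh,\tag{19}$$

where $\mathcal E$ is computed with $\theta=\theta_h$ and $a=a_h$. The region $|w|>n^{d+1}$ contributes a negligible amount, and only the even part of $\mathcal E$ in $w$ matters. From here on, fix $R=p+3$ in the $\mathcal O$ notation, and a corresponding $m_0\ge4$.

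**Lemma 9.** *Let $m_0\le m\le n^2$. Let $N$ be zero, or the signed measure with transform $\hat N(t)=-\frac i2\varepsilon t^3e^{-t^2}$. If $|\mathcal L(\hat M-\hat N)(t)|\le b/(1+t^2)$ for $|t|\le\varepsilon^{-2}$, then*

$$\sup_x\Big|\mathsf P_{\theta_0}\{V(\hat\theta_n)\le x\}-\mathsf P\Big(\frac{\chi_m^2-m}{\sqrt m}\le x\Big)-N(-\infty,x]\Big|\le C(b+\varepsilon^2+1/n).$$

*Proof.* The characteristic function $\gamma$ of $(\chi_m^2-m)/\sqrt m$ satisfies $\mathcal L\gamma=0$ and $|\gamma(t)|=(1+4t^2/m)^{-m/4}$. Since $m\ge4$, we have $|\gamma(t)/\gamma(s)|\le(1+s^2)/(1+t^2)$ for $|s|\le|t|$. Solving the differential equation gives

$$|\hat M(t)-\hat M(0)\gamma(t)-\hat N(t)|=\Big|\int_0^t\frac{\gamma(t)}{\gamma(s)}\,\frac{\mathcal L(\hat M-\hat N)(s)}{1-2is/\sqrt m}\,\mathrm ds\Big|\le\frac{b|t|}{1+t^2}.$$

We use the smoothing inequality in [10, Section XVI.3, Lemma 1]. Let $F_1$ be a distribution function, and let $F_2$ have a bounded derivative and limits 0 and 1. Then

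$$\|F_1-F_2\|_\infty\le2\|(F_1-F_2)*k_T\|_\infty+C\|F_2'\|_\infty/T,$$

where $k_T$ is the probability density with Fourier transform $(1-|t|/T)_+$.

Take $T=\varepsilon^{-2}$, with $F_1$ the distribution function of $V(\theta^*)$ and $F_2$ the proposed approximation. In the convolution, Lemma 8 lets us replace the law of $V(\theta^*)$ by $M$ at cost $O(1/n)$. It also gives $\hat M(0)=1+O(1/n)$. Fourier inversion then bounds the convolution by $C(b+1/n)$. Since $\|F_2'\|_\infty\le C$, (17) finishes the proof. $\square$

## S5 Proof of Proposition 1

We use the plain case, so that $V(\theta)=\{|Z(\theta)|^2-m\}/\sqrt m$.

**Upper bound.** The bound is trivial unless $m_0\le m\le n^2$. In that range, Lemma 6, (19) and Lemma 9 with $N=0$ show that the Kolmogorov distance between $|Z(\hat\theta_n)|^2$ and $\chi_m^2$ is at most $C\{\varepsilon+\min(m,n)^{-2/5}\}$.

By Lemmas 1 and 7, $|T_{n,K}-|Z(\hat\theta_n)|^2|\le K^{1/4}$ outside an event of probability $C(K^{-1/4}+1/n)$. The density of $\chi_m^2$ is at most $Cm^{-1/2}$. The bound follows, because

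$$n^{-2/5}\le n^{-1/3}=(\sqrt K/n)^{1/3}(K^{-1/4})^{2/3}.$$

**Lower bound.** Suppose that $\delta_{n,K}\to0$ along a sequence with $K\ge an^2$. By Lemmas 1 and 7, $V(\hat\theta_n)$ then converges in law to $N(0,2)$. After passing to a subsequence, there are two cases.

First suppose that $K\le n^9$. Here $\lambda(t)$ does not depend on $\theta$. Use (11), (4) and Lemma 4, and integrate as in (19). This gives $\hat M'=i\lambda\hat M+o(1)$ uniformly on $[0,1]$. Hence

$$|\hat M(1)|=\exp\Big[-\binom n2\mathsf E\{1-\cos(2\kappa_{12}/n)\}\Big]+o(1).$$

Consider the event that $U_1$ and $U_2$ are within $1/(8K)$ on the circle. It has probability $1/(4K)$, and $\kappa_{12}\ge\sqrt m/2$ on it. It therefore contributes at least $1/8$ to $\mathsf E\kappa_{12}^2=1$.

On this event, $x=2\kappa_{12}/n\ge\sqrt{2a}$, so $1-\cos x\le(1-c)x^2/2$. Elsewhere, use $1-\cos x\le x^2/2$. We obtain $|\hat M(1)|\ge e^{-1+c/8}+o(1)$. But Lemma 8, (17) and the normal limit imply $\hat M(1)\to e^{-1}$, a contradiction.

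Now suppose that $K>n^9$. With probability tending to one, the points $F(X_j\mid\theta_0)$ are $n^{-3}$-separated on the circle, and $|\hat\theta_n-\theta_0|\le n^{-2/5}$. Then $f(x\mid\hat\theta_n)\ge f(x\mid\theta_0)/2$ wherever $\sup_{\mathcal N}|s(x,\cdot)|\le n^{1/4}$. The remaining values of $x$ form a set of negligible $\mathsf P_{\theta_0}$-measure.

The points $F(X_j\mid\hat\theta_n)$ are therefore $n^{-3}/4$-separated. Since $|D(u)|\le C/|u|$ for $|u|\le1/2$, we get $|V(\hat\theta_n)|\le Cn^4/\sqrt m\to0$. This again contradicts the normal limit. $\square$

## S6 Proof of Proposition 2

Invertibility is part of Lemma 2, and the expansion is trivial if $m>n^2$.

**The range $m_0\le m\le n^2$.** Use the efficient case, and put $b=C\varepsilon(m^{-c}+\varepsilon^c)$. By (13), (18) and (19),

$$\big|\mathcal L\hat M(t)+\tfrac32\varepsilon t^2e^{-t^2}\big|\le b/(1+t^2),\qquad|t|\le\varepsilon^{-2}.$$

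For $\hat N(t)=-\frac i2\varepsilon t^3e^{-t^2}$, direct differentiation gives

$$\mathcal L\hat N(t)=-\tfrac32\varepsilon t^2e^{-t^2}+O\{\varepsilon m^{-1/2}(1+t^2)^{-1}\}.$$

So Lemma 9 applies, and its terms $\varepsilon^2$ and $1/n=\varepsilon m^{-1/2}$ are absorbed in $b$. By Fourier inversion,

$$N(-\infty,\sqrt2\,x]=\frac\varepsilon{4\sqrt2}(1-x^2)\phi(x)=\frac{\sqrt K}{4n}(1-x^2)\phi(x).$$

This is the stated expansion.

**The range $m<m_0$.** It suffices to prove $\delta_{n,K}=O(1/n)$ for each fixed $K$. This case is classical [5], and we deduce it from the following result of Bhattacharya and Ghosh [4, Theorem 2 and Remark 1.1].

> Let $\bar y$ be the mean of $n$ centered i.i.d. vectors with finite moments of all orders and a characteristic function whose modulus has upper limit less than one at infinity. Let $H$ be smooth near 0, with $H(0)=0$, and suppose that $\sqrt nH(\bar y)$ has identity asymptotic covariance. Then, uniformly over balls and up to $O(1/n)$, the law of $\sqrt nH(\bar y)$ is given by the standard normal density multiplied by $1+n^{-1/2}P_1$, where $P_1$ is an odd polynomial.

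Consider the derivatives of orders $0$ to $3$ at $\theta_0$ of $s(x,\theta)$ and $\tau\{F(x\mid\theta)\}$, centered under $\mathsf P_{\theta_0}$. Let $y(x)$ be a basis of their span. The first part of the proof of Lemma 3 verifies the condition on the characteristic function of $y(X)$.

Replace $s$ and $\tau\circ F$ by their cubic Taylor polynomials in $\theta$. By the implicit function theorem, the modified likelihood equation has a root that is a smooth function of $\bar y$. Substituting this root in the modified $n^{-1/2}\Sigma^{-1/2}Z$ defines a smooth function $H(\bar y)$.

With probability $1-O(1/n)$, we have $|\hat\theta_n-\theta_0|\le n^{-2/5}$, and both modifications cause errors $O(n^{-8/5})$. Then

$$\big|\Sigma(\hat\theta_n)^{-1/2}Z(\hat\theta_n)-\sqrt nH(\bar y)\big|\le1/n.$$

The linear part of $\sqrt nH(\bar y)$ is $\Sigma^{-1/2}\nu(\tau-GI^{-1}g)$ at $\theta_0$, which has identity covariance. The odd term integrates to zero over centered balls. Hence $\delta_{n,K}=O(1/n)$.

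The last two assertions follow from the expansion, because $\delta_{n,K}\le1$ and $\sup_x|1-x^2|\phi(x)=(2\pi)^{-1/2}$. $\square$

## S7 Proof of Proposition 3

The conditions pass to subvectors of the score, so we treat all parameters as unknown. The densities are smooth and positive. Their logarithmic derivatives have local envelopes bounded by powers of

- $1+|x|$ for the families on the real line;
- $1+x+|\ln x|$ for the generalized gamma and half-EPD;
- $e^x$ for the Gompertz, and $x+1/x$ for the inverse-Gaussian;
- $1+|\ln x|+|\ln(1-x)|$ for the beta and Kumaraswamy.

For the Student and Lomax families, the envelopes are $O\{\ln(2+|x|)\}$. This gives (A2). Condition (B2) implies that $I$ is nonsingular, so it remains to check (B). All estimates below are locally uniform in $\theta$.

Except for Student's family, take $r=1$ and $\beta_j=b_j=0$.

**Condition (B1).** We have $|ug'(u)|=\min(F,1-F)\,|\partial_xs|/f$, and this expression is invariant under increasing changes of variable. The ratio of tail probability to density has the following orders:

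- for the gamma variables $y$ in Table 1, $y$ at zero and 1 at infinity, and for the Gompertz variable, 1 at infinity;
- for the inverse-Gaussian, $x^2$ at zero and 1 at infinity;
- for the normal and skew normal, $1/|y|$;
- for the beta and Kumaraswamy, $x(1-x)$.

The logistic and Lomax scores are explicit functions of $u$. In every case, $|g(u)|+|ug'(u)|\le C\ln^C(1/|u|)$, which gives (B1).

Put $L=\ln(1/h)$. For (B2), it suffices to bound the integral below by $cL^{-C}$ when $|a|=1$.

**The first five rows of Table 1.** Let $\mathcal G$ be the span of $y^j(\ln y)^k$, $-1\le j\le2$, $k=0,1$, with the coefficient norm. For $b\ge2$, the dilation $\varphi\mapsto\varphi(b\,\cdot)$ preserves $\mathcal G$, and its inverse has norm at most $b^C$. A basis of $\mathcal G$ with distinct orders of vanishing at 1 shows that $\int_1^{1+\delta}\varphi^2\ge c\delta^C\|\varphi\|^2$ for $0<\delta\le1$. Therefore

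$$\int_b^{b+1/b}\varphi^2\ge cb^{-C}\|\varphi\|^2.$$

For any constant $P$, the function $\varphi=a^\top s-P$ belongs to $\mathcal G$ and has norm at least $c$, since the scores are linearly independent modulo constants. Let $b$ be the upper $h$-quantile of $y$. Then $b=O(L)$, and the density of $y$ is at least $ch$ on $[b,b+1/b]$. This proves (B2).

**The last three rows of Table 1.** The functions $1$, $\mathbf 1_{v>0}$, $\mathbf 1_{v>0}\ln|v|$ and $\mathbf 1_{v<0}\ln|v|$ are linearly independent. So the square root of the integral in (B2) is at least

$$c\Big[|a^\top a_+|+|a^\top a_-|+\big|a^\top\{(a_+-a_-)\ln h+c_+-c_-\}\big|\Big]-Ch^c.$$

In each row, $a_+$, $a_-$ and $c_+-c_-$ span $\mathbb R^2$. The expression is thus at least $c/L$.

**Skew normal.** By reflection, assume $\lambda>0$. Put $y=(x-\mu)/\sigma$ and $H=\phi(\lambda y)/\Phi(\lambda y)$, where $\Phi$ is the standard normal distribution function. After an invertible linear change, a combination of the scores is a constant plus

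$$a_1y^2+a_2(y-\lambda H)+a_3yH.$$

In the upper tail, $H$ and $yH$ have conditional $L^2$ norms $O(h^c)$. If $|a_1|+|a_2|\ge L^{-2}$, the argument for the normal family therefore applies.

Otherwise, the first two terms have conditional norms $O(1/L)$ in both tails, and $|a_3|\ge1/2$. Since $yH$ tends to 0 in the upper tail and to $-\infty$ in the lower tail, the integral in (B2) is bounded below.

**Student.** The tail probability is $|y|^{-\lambda}$ times an analytic function of $y^{-2}$ that is positive at zero. Inverting this relation and substituting in the scores gives, near $u=0$,

$$\begin{aligned}g_1(u)&=\lambda^{-1}\ln|u|+A_1(|u|^{2/\lambda}),\\ g_2(u)&=\operatorname{sign}(u)\,|u|^{1/\lambda}A_2(|u|^{2/\lambda}),\\ g_3(u)&=\lambda/\sigma+|u|^{2/\lambda}A_3(|u|^{2/\lambda}).\end{aligned}$$

The $A_j$ are analytic, jointly with $\lambda$, and $A_2(0)A_3(0)\ne0$. Thus (B1) holds with $(\beta_j)=(0,1/\lambda,2/\lambda)$, $(b_j)=(0,0,\lambda/\sigma)$ and any integer $r>1+2/\lambda_0$.

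Modulo constants, the functions $h^{-\beta_j}g_j(hv)$ converge in $L^2(-1,1)$, uniformly on $\mathcal N$, to nonzero multiples of

$$\ln|v|,\qquad\operatorname{sign}(v)|v|^{1/\lambda},\qquad|v|^{2/\lambda}.$$

When $1/\lambda$ is not an integer, these limits are linearly independent modulo polynomials. Compactness of $\mathcal N$ gives (B2). $\square$
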